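# A Short Proof of the Implications between Six Convexity Concepts for Sets

Claude

*Autonomous unpublished manuscript*

Breckner and Kassay ordered six convexity concepts for subsets of a real topological linear space, three of them taken with respect to a convex set $K$, by a diagram of seven implications. This note gives a short self-contained proof of their theorem. The one substantial implication, which they quote from the literature, is read off from a geometric progression, without argument by contradiction and without the completeness of the real numbers. Short proofs are also given for their characterization of closely $K$-convex sets when $K$ is a convex cone with nonempty interior, and for their implications concerning functions.

*Keywords:* Nearly convex sets, closely convex sets, convexlike functions

*2020 Mathematics Subject Classification:* 52A07, 52A01, 26B25.

## 1. Introduction

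Separation arguments in optimization often need less than the convexity of a set $S$. It may suffice that $S$ becomes convex after one takes its closure, adds a given set $K$, or does both. W. W. Breckner and G. Kassay [2] compared six concepts of this kind. Their main result [2, Theorem 2.1] arranges them in a diagram and shows that, for convex $K$, each of them implies the convexity of the closure of $S+K$.

The difficulty of that theorem lies in one assertion: if $(1-a)S+aS\subseteq S$ for a single $a\in\,]0,1[$, then the closure of $S$ is convex. In [2] it is not proved, but taken from A. Aleman [1, Corollary 2.3]. Sets of this kind had been studied earlier by J. W. Green and W. Gustin [5]. The simplest earlier proof known to us restricts the closure to a segment and derives a contradiction from a maximal gap. It is written out, for subsets of the plane, by S. Fenner, F. Green and S. Homer [3, Lemma 2.9 and Proposition 2.16]. T. Kiss and Zs. Páles [7] use a related gap argument for the convexity parameters of a function.

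The purpose of this note is to prove the whole theorem more directly. If the ratio $a$ preserves $S$, then so do all the ratios $(1-a^n)^m$, and a one-line estimate shows that these are dense in $[0,1]$. Section 2 contains this proof, a comparison with the gap argument, and a short proof of the characterization [2, Theorem 2.6]. Section 3 carries the result over to functions. The applications to optimization in [2] are not revisited.

The ingredients have been used before. The stability of the admissible ratios under products and under $t\mapsto 1-t$ is well known (cf. [3, Corollaries 2.26 and 2.28]). The idea of combining these two operations into $(1-t^n)^m$ is borrowed from proofs of the Stone–Weierstrass theorem: see R. I. Jewett [6], who follows a suggestion of von Neumann, and the multipliers of J. B. Prolla [8]. Our contribution is only to use this device in place of the gap argument and to shorten the remaining steps.

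In what follows, $X$ and $Y$ are real topological linear spaces, not necessarily Hausdorff or locally convex, with origins $o_X$ and $o_Y$. Sums and scalar multiples of sets are formed elementwise. We write $\operatorname{cl}M$ and $\operatorname{int}M$ for the closure and the interior of a set $M$.

## 2. The Implications for Sets

We adopt the terminology of [2]. Call a set $S\subseteq Y$

(a) *convex* if $(1-a)S+aS\subseteq S$ for every $a\in\,]0,1[$;

(b) *nearly convex* if this inclusion holds for at least one $a\in\,]0,1[$;

(c) *closely convex* if $\operatorname{cl}S$ is convex.

These sets form the families $\mathbf C(Y)$, $\mathbf{NC}(Y)$ and $\mathbf{CC}(Y)$. Given $K\subseteq Y$, the families $\mathbf C_K(Y)$, $\mathbf{NC}_K(Y)$ and $\mathbf{CC}_K(Y)$ of *$K$-convex*, *nearly $K$-convex* and *closely $K$-convex* sets consist of those $S$ for which $S+K$ has property (a), (b) and (c), respectively.

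**Theorem 2.1** ([2, Theorem 2.1]). *For every set $S\subseteq Y$ and every convex set $K\subseteq Y$ one has*

$$\begin{array}{ccccc} S \in \mathbf{C}(Y) & \Rightarrow & S \in \mathbf{NC}(Y) & \Rightarrow & S \in \mathbf{CC}(Y) \\ \Downarrow & & \Downarrow & & \Downarrow \\ S \in \mathbf{C}_K(Y) & \Rightarrow & S \in \mathbf{NC}_K(Y) & \Rightarrow & S \in \mathbf{CC}_K(Y). \end{array} \tag{2.1}$$

**Proof.** *Step 1: the rows.* The first arrow is trivial. For the second, let $S$ be nearly convex, so that
$$R=\{t\in[0,1]\mid x+t(y-x)\in S\ \text{ for all } x,y\in S\}$$
contains some $a\in\,]0,1[$. If $s,t\in R$, then $1-t\in R$ (interchange $x$ and $y$) and $st\in R$ (replace $y$ by $x+s(y-x)$). So, for every integer $n\ge1$, the set $R$ contains $q=1-a^n$ and the whole progression $1,q,q^2,\dots$ This progression descends from $1$ to its limit $0$ in steps
$$q^m-q^{m+1}=a^nq^m\le a^n. \tag{2.2}$$
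As $a^n\to0$, the set $R$ is dense in $[0,1]$. The continuous map $(t,x,y)\mapsto x+t(y-x)$ sends $R\times S\times S$ into $S$, and hence sends its closure $[0,1]\times\operatorname{cl}S\times\operatorname{cl}S$ into $\operatorname{cl}S$. Thus $\operatorname{cl}S$ is convex. The lower row is the upper row for the set $S+K$.

*Step 2: the columns.* Since $K$ is convex,
$$(1-t)(S+K)+t(S+K)\subseteq(1-t)S+tS+K\quad\text{for all } t\in\,]0,1[.$$
This gives the first two columns. If $\operatorname{cl}S$ is convex, then so is $\operatorname{cl}S+K$ by the first column, and so is the closure of this sum by Step 1. That closure equals $\operatorname{cl}(S+K)$, because $S+K\subseteq\operatorname{cl}S+K\subseteq\operatorname{cl}(S+K)$ by the continuity of translations. □

**Remark 2.2.** Step 2 condenses Steps 3–5 of the proof in [2]. The real change is in Step 1, which should be compared with the gap argument. That argument has five parts.

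1. By continuity, $(1-a)\operatorname{cl}S+a\operatorname{cl}S\subseteq\operatorname{cl}S$.
2. For fixed $x,y\in\operatorname{cl}S$, the set $T=\{t\in[0,1]\mid x+t(y-x)\in\operatorname{cl}S\}$ is closed, by continuity again.
3. A computation gives $(1-a)u+av\in T$ for all $u,v\in T$.
4. If some $t\in[0,1]$ lies outside $T$, the completeness of $\mathbb R$ yields nearest points $u<t<v$ of $T$.
5. The point $(1-a)u+av$ then gives a contradiction.

Step 1 uses continuity once. Of part 3 it needs only the case $u=0$, which corresponds to the product rule, together with the symmetry $t\mapsto1-t$. Parts 2, 4 and 5 are replaced by the inequality (2.2). Nor does Step 1 construct successive subdivisions of a segment, as the classical dyadic proof for $a=1/2$ does. Since these older arguments are themselves brief, the saving in length is modest, and the gain lies mainly in what is no longer needed.

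**Remark 2.3.** The gap argument cannot dispense with completeness. Its parts 4 and 5 use only that $T$ is closed and has a point strictly between any two distinct points of $T$. Over $\mathbb Q$, the set $\{t\in\mathbb Q\cap[0,1]\mid t^2<1/3 \text{ or } t^2>1/2\}$ has both properties and contains $0$ and $1$, but omits $2/3$.

Our proof uses only that $c^n\to0$ for $0<c<1$. It is therefore valid word for word in topological linear spaces over any Archimedean ordered field with its order topology.

No weaker assumption on an ordered field $F$ would do. If $F$ is not Archimedean, let $S\subseteq F$ consist of all sums of a dyadic rational and an infinitesimal (zero included). Then $S$ is an open additive subgroup of $F$, and hence closed. It satisfies $\frac12S+\frac12S\subseteq S$ and contains $0$ and $1$, but not $1/3$. So Theorem 2.1 fails over $F$.

**Remark 2.4.** It is shown in [2] that no arrow in (2.1) can be reversed in general. Subsets of $\mathbb R$ suffice for this. The set $\mathbb Q$ is nearly convex and not convex. The set $\mathbb R\setminus\{0\}$ is closely convex and not nearly convex, since $(1-a)(-a)+a(1-a)=0$. With $K=\{0\}$ these two sets settle both rows. The set $\{0,1\}$ is $[0,\infty[$-convex and not closely convex, which settles the columns.

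We turn to the case in which $K$ is a *convex cone*, that is, a nonempty convex set with $bK\subseteq K$ for all $b>0$. We use the standard identity
$$\operatorname{cl}M+U=M+U\quad\text{for } M\subseteq Y \text{ and open } U\subseteq Y. \tag{2.3}$$
It holds because, for every $z\in Y$, the open set $z-U$ meets $\operatorname{cl}M$ exactly when it meets $M$. Identities of this kind are familiar from work on theorems of the alternative (cf. [4]). With (2.3), the computation of $\operatorname{int}[\operatorname{cl}(S+K)]$ in [2, Lemma 2.5] becomes unnecessary.

**Theorem 2.5** ([2, Theorem 2.6]). *Suppose that $K\subseteq Y$ is a convex cone whose interior $L$ is nonempty. Then, for every $S\subseteq Y$,*
$$S\in\mathbf{CC}_K(Y)\ \Leftrightarrow\ S\in\mathbf C_L(Y)\ \Leftrightarrow\ S\in\mathbf{NC}_L(Y)\ \Leftrightarrow\ S\in\mathbf{CC}_L(Y).$$

**Proof.** The sets $K+L$ and $bL$, for $b>0$, are open subsets of $K$, so they lie in $L$. It follows that $L$ is convex, that $K+L=L$ (write $l=l/2+l/2$), and that $K\subseteq\operatorname{cl}L$ (fix $l\in L$ and let $b\downarrow0$ in $k+bl$). By (2.3),
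$$S+L=(S+K)+L=\operatorname{cl}(S+K)+L.$$
If $S\in\mathbf{CC}_K(Y)$, the right-hand side is a sum of two convex sets, so $S\in\mathbf C_L(Y)$. Theorem 2.1 leads from the second condition to the third and from the third to the fourth. The fourth implies the first, because
$$S+L\subseteq S+K\subseteq S+\operatorname{cl}L\subseteq\operatorname{cl}(S+L)$$
shows that $S+L$ and $S+K$ have the same closure. □

## 3. The Implications for Functions

Consider a nonempty set $D\subseteq X$, a function $f:D\to Y$ and a set $K\subseteq Y$. Let $\operatorname{gr}f\subseteq X\times Y$ be the graph of $f$, let $\operatorname{rng}f\subseteq Y$ be its range, and put $K_0=\{o_X\}\times K$. Following [2], call $f$ *convex*, *$K$-convex*, *convexlike* or *$K$-convexlike* if the set
$$\operatorname{gr}f,\qquad \operatorname{gr}f+K_0,\qquad \operatorname{rng}f\qquad\text{or}\qquad\operatorname{rng}f+K,$$
respectively, is convex. The word *nearly* or *closely* is prefixed if the set in question is nearly convex or closely convex. This produces twelve concepts, six based on the graph and six on the range.

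**Theorem 3.1** ([2, Theorems 4.1 and 4.2]). *For $f$ and $K$ as above, the following statements hold.*

1. *If $K$ is convex, then the six concepts based on the graph are related as in diagram (2.1), and so are the six concepts based on the range.*
2. *For arbitrary $K$, if $f$ is $K$-convex, nearly $K$-convex or closely $K$-convex, then it is $K$-convexlike, nearly $K$-convexlike or closely $K$-convexlike, respectively.*

*In particular, for convex $K$, each of the twelve properties implies that $f$ is closely $K$-convexlike.*

**Proof.** 1. Use Theorem 2.1 for the pairs $(\operatorname{gr}f,K_0)$ and $(\operatorname{rng}f,K)$.

2. The projection $P:X\times Y\to Y$ maps $E=\operatorname{gr}f+K_0$ onto $\operatorname{rng}f+K$. By linearity, $(1-t)E+tE\subseteq E$ implies $(1-t)P(E)+tP(E)\subseteq P(E)$, which proves the first two cases. If $\operatorname{cl}E$ is convex, then so are $P(\operatorname{cl}E)$ and its closure. That closure is $\operatorname{cl}P(E)$, since $P(E)\subseteq P(\operatorname{cl}E)\subseteq\operatorname{cl}P(E)$ by continuity. □
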